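# A Short Proof That the Time Averages of Optimal AdaBoost Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belanich and Ortiz gave conditions under which time averages over the example weights of Optimal AdaBoost converge, and deduced the convergence of the classifier, its margins and its generalization error. We give a short proof of their theorem. The main observation is that every instance has an explicit periodic orbit, supported on a minimal set of examples that no weak hypothesis classifies perfectly. This yields an invariant measure with no assumption about ties and no study of the continuity or the inverse of the update. It also shows that their limit set is never empty, which they had left open. The remaining variants of the theorem follow from one classical averaging argument, which gives convergence from every initial weight satisfying the relevant condition.

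## 1 Introduction

AdaBoost (Freund and Schapire 1997) earned its inventors the Gödel Prize, and Breiman gave part of his 2002 Wald Lectures to the question of why it works. Among the things to be explained is that its test error tends to level off, however long the algorithm runs. Breiman (2001) suggested looking for the reason in ergodic theory. Belanich and Ortiz (2012), henceforth BO, developed that suggestion into a convergence theorem. This paper gives a simpler proof of it.

### 1.1 The algorithm in brief

AdaBoost maintains a probability vector over the training examples. In each round it selects a weak hypothesis, then rescales the vector so that the mistakes of that hypothesis carry half of the weight. Its output is a weighted vote of the selected hypotheses. The algorithm is called *Optimal AdaBoost* when each selection has the least weighted error (Rudin, Daubechies and Schapire 2004).

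### 1.2 Why time averages matter

The weights need not approach a cycle (Wang 2026). The normalized vote, however, depends only on finitely many averages over the rounds, so it suffices to prove that those converge.

This is the content of the main theorem of BO, their Theorem 12, which incorporates their Theorem 6. (Numbers refer to the January 2023 version.) It is stated as a template with three kinds of variants:

- convergence almost everywhere for an invariant measure, under a no-ties condition;
- convergence under non-expansion conditions;
- convergence for approximate updates.

For the first kind, BO characterize the inverse of the update and use it to bound the weighted errors from below. They then prove continuity away from ties, prove compactness of a limit set by constructing backward orbits, and apply the theorems of Krylov–Bogolyubov and Birkhoff. The other kinds use auxiliary measures and separate estimates for discretizations.

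### 1.3 Contributions

We replace everything before the application of Birkhoff's theorem by one calculation (Lemma 1). It needs neither the no-ties condition nor the assumption that the limit set is nonempty. It also provides the explicit invariant measure requested in Conjecture 3 of Belanich and Ortiz (2015).

The remaining variants follow from the pigeonhole principle and an elementary lemma about real sequences (Lemma 2). A lower bound on the weighted errors is needed only for the application to the classifier, and takes a few lines when argued forward in time (Lemma 3). No result of BO is used.

### 1.4 Overview

Sections 2 and 3 set up the dynamical system, Section 4 contains the proof, and Section 5 discusses its scope. Appendix A covers related work and credits. Appendix B matches our statement with each variant in BO.

## 2 Preliminaries and notation

Fix training examples $(x^{(i)},y^{(i)})\in\mathcal X\times\{-1,+1\}$, $i=1,\dots,m$, and a class of measurable weak hypotheses $h:\mathcal X\to\{-1,+1\}$. The *mistake dichotomy* of $h$ is the vector $\eta\in\{0,1\}^m$ with $\eta(i)=1$ exactly when $h(x^{(i)})\ne y^{(i)}$. We call such an $i$ a *mistake* of $\eta$. Let $\mathcal M$ be the set of mistake dichotomies, let $n=|\mathcal M|$, and fix a representative hypothesis $h^\eta$ for each $\eta\in\mathcal M$.

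Write $\Delta$ for the probability simplex in $\mathbb R^m$, $\Delta^\circ$ for its strictly positive vectors, and $d$ for Euclidean distance. Put
$$\epsilon(w)=\min_{\eta\in\mathcal M}\eta\cdot w,\qquad \Delta^+=\{w\in\Delta:\epsilon(w)>0\}.$$
As in BO, two conditions hold throughout.

**Condition A (No Perfect Weak Hypothesis).** *Every $\eta\in\mathcal M$ has a mistake.*

**Condition B (Weak Learning).** *There is $\gamma>0$ such that $\epsilon(w)\le\frac12-\gamma$ for all $w\in\Delta$.*

Condition A gives $\Delta^\circ\subset\Delta^+$.

## 3 The dynamical system of the example weights

### 3.1 The update and its time averages

Let $\eta^w$ be the first minimizer of $\eta\cdot w$ in a fixed ordering of $\mathcal M$. The sets $\{w:\eta^w=\eta\}$ are the *regions*. A point is *tie-free* if its minimizer is unique. Near such a point $\eta^w$ is constant.

For $w\in\Delta^+$, the update is
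$$
\mathcal A(w)(i)=
\begin{cases}
\dfrac{w(i)}{2\epsilon(w)}&\text{if }\eta^w(i)=1,\\[3mm]
\dfrac{w(i)}{2(1-\epsilon(w))}&\text{if }\eta^w(i)=0.
\end{cases}\tag{1}
$$
This map is Borel and preserves supports, so it sends $\Delta^+$ into itself. It therefore also sends the *limit set*
$$\Omega=\bigcap_{t\ge1}\mathcal A^t(\Delta^+)$$
into itself. BO denote this set by $\Omega_\infty^+$.

The orbit of $w_1\in\Delta^+$ is given by $w_{t+1}=\mathcal A(w_t)$. We write $\eta_t=\eta^{w_t}$ and $\epsilon_t=\epsilon(w_t)$. The *time averages* of a real function $f$ are $\frac1T\sum_{t=1}^Tf(w_t)$. Discarding finitely many rounds does not affect their convergence.

### 3.2 Additional conditions

The following conditions are assumed only where stated. The last two concern a single orbit, and follow from the corresponding conditions of BO (Appendix B).

**Condition C (No Ties Eventually).** *For some $T_0$, the set $\mathcal A^{T_0}(\Delta^+)$ lies in a compact set $G\subset\Delta$ of tie-free points.*

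**Condition D (Non-Expansion).** *For all sufficiently small $\delta>0$, if $\eta_r=\eta_s$ and $d(w_r,w_s)<\delta$, then $d(w_{r+k},w_{s+k})<\delta$ for all $k\ge0$.*

**Condition E (Containment).** *For every $\delta>0$, a tail of the orbit is covered by finitely many subsets of $\Delta^+$, called cells. Each cell has diameter less than $\delta$, lies in one region, and is mapped by $\mathcal A$ into a single cell.*

For example, an orbit converging to a cycle of tie-free points satisfies Condition E: group its late iterates by their index modulo the period.

## 4 Convergence of time averages and of the classifier

### 4.1 An explicit invariant measure

The idea is to pass to a face of the simplex on which the algorithm just selects the lightest example.

**Lemma 1 (Every Instance Has a Cycle).** *The map $\mathcal A$ has a periodic point in $\Delta^+$.*

*Proof.* Choose an inclusion-minimal set $S\subset\{1,\dots,m\}$ that contains a mistake of every $\eta\in\mathcal M$. One exists by Condition A. By minimality, each $i\in S$ is the only mistake in $S$ of some dichotomy. Hence every $w$ with support $S$ satisfies
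$$\epsilon(w)=\min_{i\in S}w(i)>0.$$
Moreover, if this minimum is attained only at $i$, then $i$ is the only mistake of $\eta^w$ in $S$.

Let $p=|S|$. Condition B at the uniform distribution on $S$ gives $p\ge3$. So there is $q\in(0,1)$ with $q+q^2+\dots+q^{p-1}=1$. Define a probability vector with support $S$ by
$$w|_S=\tfrac12\,(1,q,\dots,q^{p-1}).$$
Then $\epsilon(w)=\frac12q^{p-1}$, and
$$2(1-\epsilon(w))=2-q^{p-1}=1+q+\dots+q^{p-2}=1/q.$$
By (1), the update raises the lightest weight in $S$ to $\frac12$ and multiplies the others by $q$:
$$\mathcal A(w)|_S=\tfrac12\,(q,q^2,\dots,q^{p-1},1).$$
The same calculation applies to any arrangement of these values on $S$. Each round thus increases every exponent by one modulo $p$, and $\mathcal A^p(w)=w$. ∎

### 4.2 Sequences with few futures have averages

The next lemma is classical (Appendix A). We include its proof.

**Lemma 2 (Block Averaging).** *Let $(a_t)_{t\ge1}$ be a bounded real sequence. Suppose that for every $\tau>0$ the indices can be colored with finitely many colors so that*
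$$|a_{r+k}-a_{s+k}|\le\tau\quad\text{for all }k\ge0$$
*whenever $r$ and $s$ have the same color. Then $\frac1T\sum_{t=1}^Ta_t$ converges.*

*Proof.* Let $C>0$ bound $|a_t|$. Fix $\tau$ and such a coloring. Choose $N$ so that every color in use appears among $1,\dots,N$, and choose an integer $L\ge2NC/\tau$. Put
$$b_s=\frac1L\sum_{k=0}^{L-1}a_{s+k}.$$
Since $|b_{s+1}-b_s|\le2C/L$, we have $|b_r-b_1|\le\tau$ for $r\le N$. Every $s$ shares its color with some such $r$, so $|b_s-b_1|\le2\tau$ for all $s$.

Cut $1,\dots,T$ into blocks of length $L$ and a remainder shorter than $L$. Letting $T\to\infty$ shows that the upper and lower limits of the averages both lie within $2\tau$ of $b_1$. They differ by at most $4\tau$, and $\tau$ was arbitrary. ∎

### 4.3 Putting the pieces together: the time averages converge

To cover all invariant measures, and not just the one from Lemma 1, we use the ergodic theorem of Birkhoff (1931). It says that if a measurable map $M$ preserves a probability measure $\mu$ and $f\in L^1(\mu)$, then $\frac1T\sum_{t=0}^{T-1}f\circ M^t$ converges $\mu$-almost everywhere.

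**Theorem 1 (Time Averages Converge).** *Assume Conditions A and B.*

**(a)** *The set $\Omega$ is nonempty and carries an $\mathcal A$-invariant Borel probability measure. For every such measure $\mu$ and every $f\in L^1(\mu)$, the time averages of $f$ converge for $\mu$-almost every $w_1$.*

**(b)** *Suppose the orbit of $w_1\in\Delta^+$ satisfies Condition D or Condition E. The time averages of $f:\Delta\to\mathbb R$ converge in each of these cases:*

1. *$f$ is continuous;*
2. *Condition C holds and $f$ is continuous at every tie-free point;*
3. *Condition E holds and $f$ is uniformly continuous on each region.*

**(c)** *Replace $\mathcal A$ by a map $\mathcal B:W\to W$, where $W\subset\Delta$. The time averages of $f:W\to\mathbb R$ converge for every $w_1\in W$ in each of these cases:*

1. *$\mathcal B$ takes finitely many values;*
2. *$W$ is partitioned into finitely many cells, on each of which $f$ is continuous and $\mathcal B$ is 1-Lipschitz, and $\mathcal B$ maps each cell into a compact subset of a single cell.*

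*Proof.* (a) The cycle from Lemma 1 is its own image under $\mathcal A$, so it lies in $\Omega$. The uniform distribution on it is invariant. For this measure the claim about averages is immediate, since $f(w_t)$ is periodic. For any other invariant measure it is Birkhoff's theorem.

(b) In cases 1 and 2, a tail of the orbit lies in a compact set, $\Delta$ or $G$, on which $f$ is continuous. Discard the earlier rounds. Then $f$ is bounded and uniformly continuous on the orbit. In case 3 it is bounded and uniformly continuous on each of the finitely many regions. Given $\tau>0$, take a corresponding $\delta>0$ from uniform continuity, small enough for Condition D if that is assumed.

Under Condition E, color $t$ by a cell containing $w_t$, and give each of the finitely many uncovered rounds its own color. Otherwise Condition D holds. In that case partition $\Delta$ into finitely many pieces of diameter less than $\delta$, and color $t$ by $\eta_t$ together with the piece containing $w_t$.

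If $r$ and $s$ have the same color, then $d(w_{r+k},w_{s+k})<\delta$ for all $k\ge0$. Under Condition E these two points also share a region. Hence $|f(w_{r+k})-f(w_{s+k})|\le\tau$, and Lemma 2 applies.

(c) In case 1 every orbit is eventually periodic.

In case 2, let $K$ be the union of the compact sets in the hypothesis. It contains $w_t$ for $t\ge2$. It meets each cell in a compact set, so $f$ is bounded and uniformly continuous on $K$. Choose $\delta$ and the small pieces as in (b), and color $t\ge2$ by the cell and the piece containing $w_t$. Two points in a common cell are mapped to a common cell, and their distance does not grow. So Lemma 2 applies again. ∎

### 4.4 From time averages to the classifier

Let $\alpha(w)=\frac12\ln\frac{1-\epsilon(w)}{\epsilon(w)}$, with value $+\infty$ when $\epsilon(w)=0$, and let $\alpha_t=\alpha(w_t)$. After $T$ rounds, the vote and the classifier are
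$$F_T=\sum_{t=1}^T\alpha_th^{\eta_t},\qquad H_T=\operatorname{sign}F_T.$$
The *margin* of $x$ is $F_T(x)/\sum_{t\le T}\alpha_t$. For a distribution $P$ of labeled examples $(X,Y)$, the *generalization error* of $H$ is $\operatorname{Err}(H)=P(H(X)\ne Y)$.

The function $\alpha$ is unbounded, but orbits stay away from its large values.

**Lemma 3 (Weighted Errors Stay Away from Zero).** *For every $w_1\in\Delta^+$ and $t>n$, we have $\epsilon_t\ge2^{-n}$.*

*Proof.* By (1), $\mathcal A(w)\ge w/2$ coordinatewise, so a weighted error can at most halve in one round. Two of the rounds $t-n,\dots,t$, say $r<s$, select the same dichotomy $\eta$. By (1), $\eta\cdot w_{r+1}=\frac12$. Hence $\epsilon_s=\eta\cdot w_s\ge2^{-(s-r)}$, and
$$\epsilon_t\ge2^{-(t-s)}\epsilon_s\ge2^{-(t-r)}\ge2^{-n}.\qquad∎$$

**Corollary 1 (The Margins, the Classifier and the Generalization Error Converge).** *The following holds for $\mu$-almost every $w_1$ in Theorem 1(a), and for every $w_1$ whose orbit satisfies Conditions C and D, or Condition E.*

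*The functions $F_T/T$ converge at every $x\in\mathcal X$ to a function $F^*$, and the margin of every $x$ converges. If also $P(F^*(X)=0)=0$, then $H_T\to\operatorname{sign}F^*$ almost surely, and $\operatorname{Err}(H_T)\to\operatorname{Err}(\operatorname{sign}F^*)$.*

*Proof.* For $\eta\in\mathcal M$, let $g_\eta(w)=\mathbf 1[\eta^w=\eta]\min(\alpha(w),n)$. This function is bounded, Borel, uniformly continuous on each region, and continuous at tie-free points. By Theorem 1 its time averages converge, say to $c_\eta$. By Lemma 3, $\alpha_t\le n$ for $t>n$, so the truncation affects only finitely many rounds. Therefore
$$\frac{F_T(x)}T\to F^*(x):=\sum_\eta c_\eta h^\eta(x),\qquad \frac1T\sum_{t\le T}\alpha_t\to\sum_\eta c_\eta.$$
The last limit is positive by Condition B, so the margins converge. Wherever $F^*(x)\ne0$, we have $H_T(x)=\operatorname{sign}F^*(x)$ for large $T$. Bounded convergence gives the claim about the error. ∎

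The same conclusions hold for the updates in Theorem 1(c) when $W\subset\Delta^+$ and, in case 2, each cell lies in one region. There the theorem applies directly to $\mathbf 1[\eta^w=\eta]\,\alpha(w)$.

## 5 Closing remarks

The invariant measure exists for a combinatorial reason, and ties play no part. The proof also shows the limits of an almost-everywhere statement. The cycle of Lemma 1 may lie on a proper face of the simplex, and need not attract the usual uniform initialization. Like the theorem of BO, Theorem 1 reaches that initialization only under additional conditions. We do not settle whether those can be removed.

## Appendix A Related work and credits

Rudin, Daubechies and Schapire (2004) introduced the dynamical view. They found cycles for the instance in which each weak hypothesis errs on exactly one example, and BO rederive those cycles in the geometric form used above. The property of minimal transversals used in Lemma 1 is standard (Berge 1989). What is new, to our knowledge, is that these two facts together place a cycle inside *every* instance.

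Lemma 2 is the existence of the mean for asymptotically almost periodic sequences. It goes back to Bohr and to Fréchet (1941); see Miyake and Takahashi (2010) for the connection with equicontinuous dynamics. Lemma 3 is a forward version of the doubling and pigeonhole argument that BO carry out on inverse images. The proof of Theorem 1(c)(1) and the passage from averages to the classifier follow BO.

Beja-Battais (2023) surveys the approach of BO. Snedeker (2022) announces convergence of the normalized classifier without dynamical conditions. That argument infers convergence of a bounded sequence from $u_{t+l}-u_t\to0$ for each fixed $l$. The inference fails for $u_t=\sin(\log t)$, so we do not rely on it.

## Appendix B Correspondence with the statements of BO

This appendix is not needed for Theorem 1. It checks that the theorem covers the variants listed before Theorem 12 of BO. Numbered conditions are theirs.

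| Variant in BO | Their additional conditions | Covered by |
|---|---|---|
| $f\in L^1(\mu)$, for $\mu$- or $\nu_0$-almost every start | 3 | (a), with no additional condition |
| $f$ continuous, for $\nu$-almost every start | 3, 4, 5 | (b)(1), for every start |
| $f$ continuous on the interior of each region, for $\nu$-almost every start | 6, 7 | (b)(2), for every start; see B.2 |
| $f$ continuous on each region | 6, 9 | (b)(2) |
| $f$ continuous on each region | 8 | (b)(3); see B.2 |
| Finite-precision and step-function updates | none | (c)(1) |
| Continuous-function update | none | (c)(2) |

### B.1 Translating the hypotheses

*The measure $\nu_0$.* It is defined by
$$\nu_0(E)=\int\operatorname{Leb}\Big(E\cap\bigcup_{k\ge0}\mathcal A^{-k}(w)\Big)\,d\mu(w).$$
Let $E$ be the set of starts whose averages diverge. The intersection is empty whenever the averages from $w$ converge, so (a) gives $\nu_0(E)=0$.

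*Ties.* Condition 6 is our Condition C, except that it exempts pairs of dichotomies that differ only in coordinates vanishing throughout $G$. Since $G$ contains strictly positive vectors, no distinct pair is exempt.

*Non-expansion.* Condition 7 says that for each $w\in\Delta^+$ and all small $\delta$, the inequality $d(\mathcal A^j(w),w')<\delta$ persists under iteration. Here $j\ge0$ is arbitrary, and $w'\in\Delta^+$ is any point at which $\eta^w$ is a minimizer. Condition 5 drops this restriction on $w'$. For each dichotomy selected along an orbit, apply either condition with $w$ the first iterate selecting it. Taking the least of the finitely many thresholds gives Condition D.

*Containment.* The cells of Condition 9 cover $\mathcal A^{T_0}(\Delta^+)$ and have the properties in Condition E. Condition 8 gives Condition E if its cells are understood to partition the regions.

*Approximate updates.* The finite-precision and step-function updates take finitely many values. On a convex cell with center $c$, the continuous-function update has the form
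$$\mathcal B(w)=\mathcal A\big(c+\lambda\,r(w)(w-c)\big).$$
Here $r$ is a bounded Lipschitz function derived from the gauge of the cell. The construction takes $c\in\Delta^\circ$ tie-free, stipulates that its image lie in the interior of a cell, and chooses $\lambda>0$ sufficiently small. Since $\mathcal A$ is smooth near $c$, both the Lipschitz constant of $\mathcal B$ on the cell and the radius of its image are $O(\lambda)$. So (c)(2) applies for all sufficiently small $\lambda$.

### B.2 Two differences in the function classes

BO take the interiors of regions inside $\Delta^\circ$, whereas (b)(2) also asks for continuity at tie-free boundary points. Under Condition 8 they ask for continuity on each region, whereas (b)(3) asks for uniform continuity. Neither difference loses a case, because Conditions 5, 7 and 8, exactly as printed, are never satisfied. This is why we state Conditions D and E for a single orbit.

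To see this, choose $\eta\in\mathcal M$ with an inclusion-minimal set of mistakes. Let $U$ be the convex set of points of $\Delta^\circ$ at which $\eta$ is the unique minimizer.

Each of the three conditions makes $\mathcal A^2$ continuous on $U$. For Conditions 5 and 7, take $j=0$. In Condition 8 the cells partition each *closed* set $\{w:\zeta\cdot w=\epsilon(w)\}$, $\zeta\in\mathcal M$, and each has a center where $\zeta$ is the unique minimizer. Letting the mesh tend to zero shows that (1) holds with $\zeta$ in place of $\eta^w$ at every positive point of that closed set. So $\mathcal A$, and with it $\mathcal A^2$, is continuous on all of $\Delta^\circ$.

Now suppose $\mathcal A^2$ is continuous on $U$. For $v\in\Delta^\circ$, the coordinates of $\mathcal A(v)-v$ are nonzero and their signs determine $\eta^v$. By connectedness, a single dichotomy $\eta'$ is selected throughout $\mathcal A(U)$. Also,
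$$\mathcal A(U)=\{v\in\Delta^\circ:\eta\cdot v=\tfrac12\}\neq\emptyset.$$
Indeed, given such a $v$, multiply its weights on the mistakes of $\eta$ by a small common factor and renormalize. By minimality of $\eta$, the result is a preimage of $v$ in $U$.

By Condition B, $\eta'\cdot v\le\frac12-\gamma$ on the closure of $\mathcal A(U)$. In particular $\eta'\ne\eta$, so $\eta'$ has a mistake $i'$ that is not a mistake of $\eta$. Let $i$ be a mistake of $\eta$. The uniform distribution on $\{i,i'\}$ lies in that closure and gives $\eta'$ an error of at least $\frac12$, a contradiction.
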